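# Tight lower bounds for selection-based evolutionary algorithms on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evolutionary algorithm that only learns which $\mu$ of its $\lambda$ offspring are the best sees one of $K=\binom{\lambda}{\mu}$ outcomes per epoch. Teytaud and Gelly deduced that, in dimension $d$, the logarithm of its distance to the optimum decreases by at most $\frac1d\log K$ per epoch. We determine the best possible decrease on the sphere function. For $d\ge2$ and $\mu\le\lambda/2$, in the limit of high precision and up to absolute constant factors, it is
$$\log\Big(1+\frac{\log K}{d}\Big)+\frac{\log\lambda}{d}.$$
The proof rests on an entropy inequality for half-spaces cutting a convex body. We also determine the rate when the selected points are ranked. Both formulas remain valid for strongly convex functions with bounded Lipschitz Hessian. Finally, we determine the rate of elitist $(\mu+\lambda)$ selection on the sphere, for all $\mu$ and $\lambda$. Populations larger than $\lambda+d$ gain only a constant factor, and the best rate per evaluation is $\Theta((\log d)/d)$.

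## 1 Introduction

The speed of an evolutionary algorithm is limited by what selection tells it about the fitness. Teytaud and Gelly [16] made this quantitative. If an epoch has $K$ possible outcomes, then the *rate*, that is, the decrease per epoch of the logarithm of the distance to the optimum, is at most $\frac1d\log K$. For $(\mu,\lambda)$ selection this gives $O(1/d)$ per evaluation. They pointed out that the argument gives no such bound for $(\mu+\lambda)$ selection with large $\mu$.

Fournier and Teytaud [7] counted the outcomes more carefully. When the sublevel sets have VC-dimension $V$, they bounded the rate by $O(\frac Vd\log\lambda)$, and by $O(\frac Vd\log(\mu+\lambda))$ with elitism. For full ranking on the sphere they obtained $O(\log\lambda)$. Other results concern particular sampling rules [4, 9, 10] or count individual comparisons [12].

We ask for the best rate of each selection scheme, over all ways of generating the offspring. Put
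$$\Gamma(\mu,\lambda)=\log\Big(1+\frac1d\log\binom\lambda\mu\Big)+\frac{\log\lambda}{d}.$$
On the sphere in dimension $d\geq2$, and in the limit of high precision, we prove the following with absolute constants.

- The optimal rate of $(\mu,\lambda)$ selection, for $\mu\le\lambda/2$, is $\Theta(\Gamma(\mu,\lambda))$.
- If the selected points are also ranked, it is $\Theta(\Gamma(\mu,\lambda)+\frac md\log m)$, where $m=\min(\mu,d)$.
- The optimal rate of $(\mu+\lambda)$ selection, for all $\mu$ and $\lambda$, is $\Theta(\Gamma(\mu^*,\mu^*+\lambda))$, where $\mu^*=\min(\mu,\lambda+d)$.

The first two statements also hold for strongly convex functions with bounded Lipschitz Hessian.

Thus, for $\lambda\le e^d$, the counting bound $s=\frac1d\log K$ has to be replaced by $\log(1+s)$. Take for instance $\mu=d$, a choice proposed for large parallel populations [15], and $d^2\le\lambda\le e^d$. The bounds of [7, 16] allow a rate of order $\log\lambda$. The optimal rate of selection is of order $\log\log\lambda$.

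The first lower bound comes from convexity. On the sphere, a comparison tells on which side of a hyperplane the optimum lies. Consider any number of hyperplanes cutting a convex body, and a uniform point of that body. For each hyperplane, take the entropy of its side given all the other sides. We show that these entropies sum to at most $2d$, by charging them to disjoint pyramids inside the cells. When the sides are revealed in random order, the information therefore grows only logarithmically once it exceeds $2d$.

The elitist bound comes from amortization. One epoch of $(\mu+1)$ selection can have $\mu+1$ outcomes, but only the $t$ worst individuals can be removed during the next $t$ epochs. We apply this observation at every dyadic time scale.

Several ingredients have known ancestors. Haussler [8] bounded a similar sum of conditional variances by the VC-dimension. Integration over a random subset is the area theorem of coding theory [2]. Our reduction from selection to half-spaces uses random sampling in the manner of Clarkson and Shor [5], and the recursion on time resembles that of offline dynamic algorithms [6]. The matching algorithms combine recombination [1, 4], mirrored and orthogonal sampling [3, 17], and line search along random directions [14].

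## 2 General framework

Logarithms are natural. We write $H$ for Shannon entropy and $h(p)=-p\log p-(1-p)\log(1-p)$. The letters $c,C$ denote positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute too.

Let $D$ be the closed unit ball of $\mathbb R^d$. The *sphere family* consists of the fitnesses $x\mapsto|x-z|^2$ with $z\in D$. Lower values are better, and ties are broken by order of creation.

**Which algorithms are covered.** At each epoch the algorithm creates $\lambda$ points anywhere in $\mathbb R^d$, repetitions allowed. These points, and the final output, are arbitrary measurable functions of a random seed and of the earlier answers. Memory and computation are unlimited. We consider three kinds of answers.

- **$(\mu,\lambda)$ selection**, with $1\le\mu<\lambda$. The answer is the set of the $\mu$ best new points.
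- **$(\mu,\lambda)$ ranking.** The answer is the same set together with its order.
- **$(\mu+\lambda)$ selection.** The algorithm first chooses a population of $\mu$ points. At each epoch the answer is the set of the $\mu$ best among the population and the new points. This set becomes the population.

**What is measured.** Let $n(\epsilon)$ be the least number of epochs in which some algorithm outputs, for every fitness of the family, a point within $\epsilon$ of the optimum with probability at least $1/2$. We say that the *optimal rate* is $\Theta(\mathcal R)$ if
$$c\,\frac{\log(1/\epsilon)}{\mathcal R}\le n(\epsilon)\le C\,\frac{\log(1/\epsilon)}{\mathcal R}$$
for all sufficiently small $\epsilon$. The threshold on $\epsilon$ may depend on $d,\mu,\lambda$ and the family. A lower bound for the sphere family holds for every larger family.

**What counting gives.** For $a>0$ and $s\geq0$ define
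$$\psi_a(s)=\int_0^1\min(s,a/q)\,dq=\begin{cases}s&\text{if }s\le a,\\ a\log(es/a)&\text{if }s\ge a.\end{cases}$$
This is nondecreasing in $a$ and $s$, and concave in $s$. The minimum of two positive numbers is at most their harmonic mean, so
$$\psi_a(s)\le 2a\log(1+s/a).\tag{1}$$
We also use the standard estimate $\sum_{i\le V}\binom \ell i\le e^{\psi_V(\ell)}$.

A fitness orders any list of points. Say that a family has *selection dimension at most $V$* if, for every list of $\ell$ points, at most $e^{\psi_V(\ell)}$ subsets occur as initial segments of these orders. In the absence of ties, Sauer's lemma [13] gives this property when the sublevel sets have VC-dimension at most $V$.

On the sphere, points $x_i$ are ordered by the affine functions $\varphi_i(z)=|x_i|^2-2x_i\cdot z$. For any $\ell$ affine functions on $\mathbb R^d$, with ties broken by index,
$$\text{at most }e^{\psi_{d+1}(\ell)}\text{ initial segments occur.}\tag{2}$$
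Indeed, choose one witness $z$ for each segment. For small $\eta>0$, the functions $\varphi_i+i\eta$ give the same order at every witness, without ties. Each segment then corresponds to its own cell in the arrangement of the $\ell$ hyperplanes $t=\varphi_i(z)+i\eta$ of $\mathbb R^{d+1}$. There are at most $\sum_{i\le d+1}\binom\ell i$ cells. In particular, the sphere family has selection dimension at most $d+1$.

## 3 Lower bounds for $(\mu,\lambda)$ schemes: why counting the outcomes is not enough

If $2\mu\le d$, all $\binom\lambda\mu$ outcomes can occur on the sphere. To see this, take points on the curve $(\cos j\theta,\sin j\theta)_{j\le\mu}$, which all have the same norm. For $|S|=\mu$, the trigonometric polynomial $\prod_{i\in S}(1-\cos(\theta-\theta_i))$ is an affine function of the point, and it is minimal exactly on $S$. We must therefore study the probabilities of the outcomes.

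We use two classical facts [11]. A nonconstant affine function of a uniform point in a convex body has a log-concave density. The tail function of a log-concave density is log-concave.

**Lemma 1: one cut.** *Let $U$ be a real random variable with log-concave density $g$, and suppose that $p=P(U>0)\in(0,1)$. Then*
$$h(p)\le2g(0)\big(\mathbb E[U\mid U>0]+\mathbb E[-U\mid U<0]\big).$$

**Proof:** Put $a=g(0)/p$ and $y=\log(1/p)$. The concave function $t\mapsto\log P(U>t)$ has derivative $-a$ at $0$. Hence $P(U>-s)\le pe^{as}$ for $s\geq0$, and
$$\mathbb E\max(-U,0)\ge\int_0^{y/a}(1-pe^{as})\,ds=\frac{y-(1-p)}a .$$
Since $y/(1-e^{-y})=\frac y2+\frac y2\coth\frac y2\ge\frac y2+1$, we get
$$g(0)\,\mathbb E[-U\mid U<0]\ge p\Big(\frac{y}{1-e^{-y}}-1\Big)\ge\frac12\,p\log\frac1p .$$
Add the same inequality for $-U$. □

In the next two lemmas, $Z$ is uniform on a convex body $\Omega\subset\mathbb R^d$. Each of $X_1,\dots,X_\ell$ is either constant or the indicator that $Z$ lies in a given half-space.

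**Lemma 2: leaving one cut out.** $\displaystyle\sum_{i=1}^\ell H\big(X_i\mid (X_j)_{j\ne i}\big)\le2d.$

**Proof:** Discard the constant variables. Let $\Pi_i$ be the hyperplane of $X_i$. These hyperplanes divide $\Omega$ into convex cells, of which we keep those with positive volume. Let $c_A$ be the centroid of a cell $A$.

*Step 1: charging one term to pyramids.* Fix $i$. Let $B$ be a cell of the arrangement formed by the $\Pi_j$ with $j\neq i$. If $\Pi_i$ does not split $B$, then $X_i$ is almost surely constant on $B$. Otherwise $\Pi_i$ splits $B$ into two cells $A^+,A^-$ of the full arrangement.

Condition on $Z\in B$ and apply Lemma 1 to the signed distance from $Z$ to $\Pi_i$. Its density at $0$ is $\operatorname{vol}_{d-1}(B\cap\Pi_i)/\operatorname{vol}(B)$. We obtain
$$\operatorname{vol}(B)\,H(X_i\mid Z\in B)\le2\operatorname{vol}_{d-1}(B\cap\Pi_i)\big(\operatorname{dist}(c_{A^+},\Pi_i)+\operatorname{dist}(c_{A^-},\Pi_i)\big).$$
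The right side is $2d$ times the total volume of the two pyramids with base $B\cap\Pi_i$ and apexes $c_{A^+}$ and $c_{A^-}$.

*Step 2: summing over $i$ and $B$.* A pyramid with apex $c_A$ lies in $A$. For a given $A$ there is at most one pyramid for each $i$. Their bases lie in distinct supporting hyperplanes of $A$, because a repeated hyperplane splits nothing in Step 1. All the pyramids therefore have disjoint interiors, and their total volume is at most $\operatorname{vol}(\Omega)$. Divide by $\operatorname{vol}(\Omega)$. □

**Entropy Lemma for half-spaces.** *With $\Sigma=\sum_iH(X_i)$, we have*
$$H(X_1,\dots,X_\ell)\le\psi_{2d}(\Sigma).$$

This has the form of Sauer's bound, with the number of half-spaces replaced by the sum of their entropies.

**Proof:** Let $I$ contain each index independently with probability $q$. Put $\Phi(q)=\mathbb E_I H(X_I)$, a polynomial in $q$. Differentiation gives
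$$\Phi'(q)=\sum_i\mathbb E_I\,H(X_i\mid X_{I\setminus\{i\}})\le\Sigma .$$
The event $i\in I$ is independent of $I\setminus\{i\}$. Hence
$$q\,\Phi'(q)=\mathbb E_I\sum_{i\in I}H(X_i\mid X_{I\setminus\{i\}})\le2d,$$
by Lemma 2 applied to the subfamily $I$. Integrate $\Phi'(q)\le\min(\Sigma,2d/q)$ over $[0,1]$. □

A selection compares each point with the $\mu$-th best one. We cannot simply condition on the identity of that point, because the corresponding set of optima is not convex. We use the best point of a random sample instead.

**Theorem 1: entropy of a selection.** *Let $Z$ be uniform on a convex body of $\mathbb R^d$, let $\varphi_1,\dots,\varphi_\lambda$ be affine, and let $1\le\mu<\lambda$. Let $S$ be the set of indices of the $\mu$ smallest values $\varphi_i(Z)$, with ties broken by index. Then*
$$H(S)\le24\,d\,\Gamma(\mu,\lambda).$$

**Proof:** Negating the functions and reversing the indices exchanges $\mu$ and $\lambda-\mu$. So we may assume $\mu\le\lambda/2$. Put $K=\binom\lambda\mu$. From $\log K\ge\mu\log(\lambda/\mu)$ and $\lambda/\mu\geq2$ we get
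$$2\mu\le 2\mu\log\frac{e\lambda}{2\mu}\le3\log K.\tag{3}$$

*Step 1: a random reference point.* Let $R$ be a uniform subset of $r=\lfloor\lambda/(2\mu)\rfloor$ indices, independent of $Z$. Let $J$ be the best index in $R$, and let $T$ be the set of all indices better than $J$. Then
$$\mathbb E|T|=\frac{\lambda-r}{r+1}\le2\mu .$$
Given $(R,J)$, the point $Z$ is uniform on a convex body. Each event $i\in T$ is then trivial or, up to a null set, a half-space.

Let $p_i=P(i\in T\mid R,J)$. By concavity of $h$, the bound $h(p)\le p\log(e/p)$, and (3),
$$\mathbb E\sum_ih(p_i)\le\lambda\,h\big(\mathbb E|T|/\lambda\big)\le2\mu\log\frac{e\lambda}{2\mu}\le3\log K .$$
The Entropy Lemma and the concavity of $\psi_{2d}$ give $H(T\mid R,J)\le\psi_{2d}(3\log K)$.

*Step 2: recovering $S$ from $T$.* Let $\mathcal E$ be the event $R\cap S=\emptyset$, which is also the event $|T|\ge\mu$. Let $S'=S$ on $\mathcal E$, and $S'=\emptyset$ otherwise. On $\mathcal E$, the set $S$ is an initial segment of $T$. By (2), concavity and (3),
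$$H(S'\mid T)\le\psi_{d+1}(2\mu)\le\psi_{2d}(3\log K).$$
The chain rule, applied to $J,T,S'$, yields
$$H(S'\mid R)\le\log r+2\psi_{2d}(3\log K).\tag{4}$$

*Step 3: removing the conditioning.* For every value of $Z$, the event $\mathcal E$ has probability
$$\pi=\binom{\lambda-\mu}r\Big/\binom\lambda r\ge1-\frac{r\mu}\lambda\ge\frac12 .$$
So conditioning on $\mathcal E$ does not change the law of $S$. Given $\mathcal E$ and $S$, the set $R$ is uniform among $\binom{\lambda-\mu}r$ sets. Hence the mutual information between $R$ and $S$, given $\mathcal E$, is at most $\log(1/\pi)\le\log2$. It follows that
$$H(S)\le\log2+H(S\mid R,\mathcal E)\le\log2+2H(S'\mid R).$$
By (1), $\psi_{2d}(3\log K)\le6d\log(1+\frac1d\log K)$. Also $r\le\lambda/2$. Substituting in (4) gives
$$H(S)\le2\log\lambda+24\,d\log\Big(1+\frac{\log K}d\Big).\qquad\square$$

**Corollary 2: complexity w.r.t. the number of epochs.** *On the sphere family, for $\epsilon<1/4$, $(\mu,\lambda)$ selection requires*
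$$n(\epsilon)\ge\frac{\log(1/(4\epsilon))}{48\,\Gamma(\mu,\lambda)}.$$
*With $m=\min(\mu,d)$, $(\mu,\lambda)$ ranking requires*
$$n(\epsilon)\ge\frac{c\log(1/(4\epsilon))}{\Gamma(\mu,\lambda)+\frac md\log m}.$$

**Proof:** Let the optimum $Z$ be uniform on $D$. Fix a seed for which the success probability is at least $1/2$.

Every answer restricts $Z$ to an intersection of half-spaces. So $Z$ is uniform on a convex body given any history of positive probability. By Theorem 1, the answers of $n$ selection epochs have entropy at most $24nd\,\Gamma(\mu,\lambda)$.

An output independent of $Z$ would succeed with probability at most $\epsilon^d$. By the data-processing inequality, the mutual information between $Z$ and the actual output is at least
$$\frac d2\log\frac1\epsilon-\log2\ge\frac d2\log\frac1{4\epsilon}.$$
It is also at most the entropy of the answers. This proves the first bound.

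For ranking, we add at each epoch the logarithm of the number of orders of $S$ having positive probability. If $\mu\le d$, this is at most $\log\mu!\le m\log m$. If $\mu>d$, the order is determined by $\binom\mu2$ hyperplanes, which form at most $\mu^{2d}$ cells. Then
$$2d\log\mu=2m\log m+2d\log(\mu/d),$$
and the last term is $O(d\,\Gamma(\mu,\lambda))$ when $\mu\le\lambda/2$, because $\log K\geq\mu\log2$. The ranking bound is asserted, and used, only in this range $\mu\le\lambda/2$. □

## 4 Lower bounds for $(\mu+\lambda)$ selection: what is a large population worth?

The next theorem holds in any metric domain. Let $N(\epsilon)$ be the largest number of fitnesses in the family whose optima are pairwise more than $2\epsilon$ apart.

**Theorem 3: the information per epoch is bounded independently of $\mu$.** *Consider $(\mu+\lambda)$ selection on a family of selection dimension at most $V$. Put*
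$$\Lambda=V\log(1+\lambda/V)+\lambda\log(1+V/\lambda).$$
*For every seed, at most $\exp(\psi_V(\mu)+24n\Lambda)$ sequences of answers can occur in $n$ epochs. Consequently,*
$$\log\big(N(\epsilon)/2\big)\le\psi_V(\mu)+24\,n(\epsilon)\,\Lambda .$$

**Proof:** Extend the run to $2^k<2n$ epochs. For a dyadic interval $I$ of $2^j$ epochs, let $P_I$ be the population at its start. Let $W_I$ be the set of the $\min(\mu,2^j\lambda)$ worst members of $P_I$.

*Step 1: only $W_I$ matters during $I$.* No member of $P_I\setminus W_I$ is removed during $I$. Otherwise all of $W_I$ would be removed too, giving more than $2^j\lambda$ removals.

Let $I'$ be either half of $I$, and put $Q=P_{I'}\setminus(P_I\setminus W_I)$. Then $|Q|=|W_I|\le2^j\lambda$. We claim that $W_{I'}$ consists of the worst members of $Q$. This is clear if $W_I=P_I$. Otherwise, at least $2^{j-1}\lambda$ members of $W_I$ remain at the start of $I'$. They are all worse than every member of $P_I\setminus W_I$, which proves the claim.

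If $I$ is a single epoch, the removed points are the $\lambda$ worst among $W_I$ and the new points. This list has at most $2\lambda$ members.

*Step 2: describing a run.* Traverse the dyadic intervals depth first, from left to right. Record $W_I$ on entering $I$, and record the removed points at each leaf. These records determine the answers.

Each record is the complement of an initial segment of a list that is determined by the earlier records. The list has length $\mu$ at the root, and Step 1 bounds its length elsewhere. The logarithm of the number of descriptions is therefore at most
$$\psi_V(\mu)+2^k\psi_V(2\lambda)+2\sum_{j=1}^k2^{k-j}\psi_V(2^j\lambda)\le\psi_V(\mu)+8n\sum_{j\ge1}2^{-j}\psi_V(2^j\lambda).$$
The function $t\mapsto\log(1+t\lambda/V)/t$ is decreasing. By (1), the last sum is at most
$$\frac{2V}{\log2}\int_1^\infty\frac{\log(1+t\lambda/V)}{t^2}\,dt=\frac{2\Lambda}{\log2}\le3\Lambda .$$

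*Step 3: packing.* We conclude as in [16]. Some seed succeeds on at least half of the $N(\epsilon)$ fitnesses, and different successes require different sequences of answers. □

**Corollary 4: elitist selection on the sphere.** *For all $\mu,\lambda$ and $\epsilon<1/4$, the number of evaluations satisfies*
$$\mu+\lambda\,n(\epsilon)\ge\frac{c\,d}{\log(d+1)}\log\frac1{4\epsilon}.$$
*Moreover, with $\mu^*=\min(\mu,\lambda+d)$, we have $n(\epsilon)\ge c\log(1/\epsilon)/\Gamma(\mu^*,\mu^*+\lambda)$ for all sufficiently small $\epsilon$.*

**Proof:** Take $V=d+1$, and note that $N(\epsilon)\ge(2\epsilon)^{-d}$. The first bound follows from $\psi_V(\mu)\le\mu$ and $\Lambda\le\lambda(1+\log(1+V))$.

An elitist epoch is a particular $(\mu,\mu+\lambda)$ selection epoch. So Corollary 2 gives the second bound when $\mu\le\lambda+d$.

If $\mu>\lambda+d$, put $s=\frac\lambda d\log(2+\frac d\lambda)$. Then $\Gamma(\mu^*,\mu^*+\lambda)\ge\log(1+s)$, while
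$$\frac\Lambda d\le2\log\Big(1+\frac\lambda d\Big)+\frac\lambda d\log\Big(1+\frac{2d}\lambda\Big)\le2\log\Big(1+\frac s{\log2}\Big)+2\min(1,s)\le C\log(1+s).$$
Apply Theorem 3. □

**Remark.** The first bound holds even if $\mu$ and $\lambda$ are chosen according to $\epsilon$. Elitist selection on the sphere is therefore never superlinear in the number of evaluations.

## 5 Tightness: which algorithms reach these bounds?

Assume $d\ge2$. Our algorithms alternate between estimating a direction and searching along it. A *round of type $(m,\ell)$*, with $m\le\ell/2$, submits $\ell$ points and learns the $m$ best. Unused places are filled with points so distant that they are worse than all the others.

**Line queries.** Let $v,w$ be orthogonal unit vectors. Submit the points $x+\sigma w+t_iv$, where $t_1<\dots<t_\ell$ are equally spaced. Up to a common constant, their fitnesses are $(t_i-t^*)^2$, where $t^*=v\cdot(z-x)$.

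The $m$ best points are consecutive. They locate $t^*$ with respect to the equally spaced thresholds $(t_i+t_{i+m})/2$. One round can therefore divide an interval containing $t^*$ into $b=\ell-m+1$ equal parts, or compare $t^*$ with a chosen number. The value of $\sigma$ has no effect on the answer.

**Direction steps.** Let $E$ be a linear subspace, and let $z_E$ be the projection of $z$ on $E$. At a point $x\in E$ with $r=|z_E-x|>0$, a *direction step* returns a unit vector $v\in E$. We require that the cosine $\gamma=v\cdot(z_E-x)/r$ is almost surely positive, with a law that does not depend on $x$, $z$ or the past.

**Lemma 3: from directions to convergence.** *Suppose that, for some $\alpha,\gamma_0>0$,*
$$P(1-\gamma^2\le e^{-\alpha})\ge c,\qquad\alpha\le C\log b,\qquad\mathbb E\,|\log(\gamma/\gamma_0)|\le C\log b.\tag{5}$$
*Then $O(\alpha^{-1}\log(1/\epsilon))$ direction steps and line queries give $|x-z_E|\le\epsilon$, with probability tending to $1$ as $\epsilon\to0$, uniformly in $z\in D$. Throughout the run, $|x-z|\le1$ and $|t_i|\le2\ell$.*

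**Proof:** Start from $x=0$ and $j=0$, and repeat the following iteration.

1. Make a direction step, so that $t^*=r\gamma$.
2. Compare $t^*$ with successive powers of $b$, starting at the previous $b^j$. Stop on finding a new $j$ with $b^{j-1}\le t^*\le b^j$.
3. Make two line queries within $[0,b^j]$, to find $t$ with $|t-t^*|\le b^{j-2}\le t^*/b$.
4. Replace $x$ by $x+tv$.

The new distance $r'$ satisfies
$$(r'/r)^2\le1-(1-b^{-2})\gamma^2 .$$
So the distance never increases. If it reaches $0$, step 2 never ends and $x$ stays fixed. The thresholds that we use lie in $[0,b]$, and the spacings can be taken at most $1$. This gives the last assertion.

Put $y=\max(e^{-\alpha},1/b)$, so that $b^{-2}\le y/2$. When $1-\gamma^2\le e^{-\alpha}$, we have
$$(r'/r)^2\le y+\frac y2(1-y)\le\sqrt y\le e^{-c\alpha}.$$
By the law of large numbers, $O(\alpha^{-1}\log(1/\epsilon))$ iterations reach $r\le\epsilon$ with probability tending to $1$.

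It remains to count the queries. Iteration $k\geq1$ uses at most
$$C+\log_b(r_{k-1}/r_k)+|\log_b(\gamma_k/\gamma_{k-1})|$$
queries. Here $r_k$ is the distance at its start, and we set $r_0=\gamma_0=1$. As long as $r_k>\epsilon$, the middle terms sum to at most $\log_b(1/\epsilon)=O(\alpha^{-1}\log(1/\epsilon))$. The last terms contribute $O(1)$ per iteration on average, by (5) and the law of large numbers. □

**Lemma 4: a direction from a selection.** *One round of type $(\mu,\lambda)$ gives a direction step in $\mathbb R^d$ that satisfies (5) with $\alpha=c\,\Gamma(\mu,\lambda)$ and $b=\lambda-\mu+1$.*

**Proof:** Draw $\nu=\lfloor\lambda/2\rfloor\ge\mu$ independent uniform unit vectors $u_i$, and submit $x\pm\sigma u_i$ for any $\sigma>0$. Put $a_i=u_i\cdot(z-x)/r$. The answer reveals the set $S$ of the $\mu$ indices with largest $|a_i|$, and their signs. Return the direction of
$$W=\sum_{i\in S}\operatorname{sign}(a_i)\,u_i .$$
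By rotation invariance, the law of $\gamma$ is fixed.

*Step 1: spherical caps.* The variable $1-a_1^2$ has the Beta$(\frac{d-1}2,\frac12)$ law. So $Y=-d\log(1-a_1^2)$ has density
$$c_d\,e^{-(d-1)y/(2d)}\big(d(1-e^{-y/d})\big)^{-1/2},\qquad c\le c_d\le C .$$
Hence $P(Y\ge y)\ge ce^{-y}$ for $y\geq0$, and $P(Y\le y)\le C\sqrt y$ for $y\le1$.

Define $\tau_L$ by $P(|a_1|\ge\tau_L)=e^{-L}$. Using the first estimate for large $L$ and the second for bounded $L$, we obtain
$$1-\tau_L^2\le e^{-cL/d}\qquad\text{for all }L\ge\log2.\tag{6}$$

*Step 2: two estimates of the angle.* Put $L=\log(2\nu/\mu)$. By the Paley–Zygmund inequality, a binomial variable of mean at least $1/2$ is at least half its mean with probability at least $1/12$.

So, with probability at least $1/12$, at least $\mu/4$ indices satisfy $|a_i|\ge\tau_L$. The component of $W$ along $z-x$ is then at least $\mu\tau_L/4$. Given all the $a_i$, the orthogonal components of the $u_i$ are independent and centered. The orthogonal component of $W$ therefore has squared norm at most $2\mu$ with conditional probability at least $1/2$. By (6), with probability at least $1/24$,
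$$-\log(1-\gamma^2)\ge\log(1+\mu\tau_L^2/32)\ge c\,\alpha_1,\qquad\text{where }\alpha_1=\log\big(1+\mu\min(1,L/d)\big).$$

Suppose next that $L\ge\log16$, and put $L'=L-\log4\ge L/2$. The number of indices with $|a_i|\ge\tau_{L'}$ has mean $2\mu$, so it is at least $\mu$ with probability at least $1/12$. All the summands of $W$ then lie in the circular cone of cosine $\tau_{L'}$ around $z-x$. This cone is convex, so $\gamma\ge\tau_{L'}$ and
$$-\log(1-\gamma^2)\ge cL/d .$$
If $L<\log16$, we simply have $L/d\le C\alpha_1$. In both cases, the first condition of (5) holds for $\alpha\le c(\alpha_1+L/d)$.

*Step 3: comparison with $\Gamma$.* We have $\log(\lambda/\mu)\le2L$ and $\log\binom\lambda\mu\le C\mu L$. Also
$$\log(1+\mu L/d)\le\alpha_1+L/d,\qquad\frac{\log\mu}d\le\log(1+\mu/d)\le C\alpha_1 .$$
Thus $\Gamma(\mu,\lambda)\le C(\alpha_1+L/d)$. Since $b\geq\lambda/2+1$, we also have $\Gamma(\mu,\lambda)\le C\log b$.

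*Step 4: the logarithmic moment.* Take $\gamma_0=d^{-1/2}$. The vector $W$ lies in the span of the $u_i$, a uniform subspace of dimension at most $\nu$. Hence $\mathbb E[d\gamma^2]\le\nu$. In the other direction, $\gamma\ge|a_1|/\mu$ and $da_1^2\ge\min(Y,1)/2$. With Step 1, these bounds give $\mathbb E|\log(\gamma/\gamma_0)|\le C\log\lambda\le C\log b$. □

Now let $E$ have dimension $m$. Draw a uniform orthonormal basis $u_1,\dots,u_m$ of $E$, and submit the $2m$ points $x\pm\sigma u_i$. For $k$ dividing $m$, a *$k$-ranking* reveals the $m$ best of these points, sorted into $k$ consecutive groups of equal size.

**Lemma 5: a direction from a coarse ranking.** *There is an absolute constant $k_0$ such that, for $k\ge k_0$ and $b\ge m$, a $k$-ranking gives a direction step in $E$ that satisfies (5) with $\alpha=\frac14\log k$.*

**Proof:** The vector of coordinates $a_i=u_i\cdot(z_E-x)/r$ is uniform on the unit sphere of $\mathbb R^m$. Write it as $g/|g|$, with $g$ standard Gaussian. We learn the signs of the $g_i$. We also learn the group $j_i\in\{1,\dots,k\}$ of each index, in increasing order of $|g_i|$.

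Let $F$ be the distribution function of $|g_1|$, and put $T=(\frac23\log k)^{1/2}$. Return the direction of
$$\sum_i\operatorname{sign}(g_i)\,w_iu_i,\qquad w_i=\min\big(T,F^{-1}(j_i/k)\big).$$

The $s$-th smallest of the uniform variables $F(|g_i|)$ has mean $s/(m+1)$ and variance at most $1/(4m)$. Its group $j$ satisfies $|j/k-s/(m+1)|\le2/k$. Hence
$$\mathbb E\sum_i\big(F(|g_i|)-j_i/k\big)^2\le Cm/k .$$
The function $\min(T,F^{-1})$ is $Ck^{1/3}$-Lipschitz, and $\mathbb E\max(|g_1|-T,0)^2\le e^{-T^2/2}=k^{-1/3}$. It follows that
$$\mathbb E\sum_i(w_i-|g_i|)^2\le Cmk^{-1/3}.$$

Now $1-\gamma^2\le\sum_i(w_i-|g_i|)^2/|g|^2$. For large $k_0$, we have $|g|^2\ge m/2$ with probability at least $3/4$. By Markov's inequality, $1-\gamma^2\le Ck^{-1/3}\le k^{-1/4}$ with probability at least $1/2$.

Finally, $1/k\le w_i\le T\le\sqrt m$ and $\sum_i|a_i|\ge1$. So $m^{-2}\le\gamma\le1$, and we can take $\gamma_0=1$. □

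**Theorem 5: optimal rates on the sphere.** *Let $d\ge2$. On the sphere family, the optimal rate is*

*(i) $\Theta(\Gamma(\mu,\lambda))$ for $(\mu,\lambda)$ selection with $1\le\mu\le\lambda/2$;*

*(ii) $\Theta(\Gamma(\mu,\lambda)+\frac md\log m)$ for $(\mu,\lambda)$ ranking with $1\le\mu\le\lambda/2$, where $m=\min(\mu,d)$;*

*(iii) $\Theta(\Gamma(\mu^*,\mu^*+\lambda))$ for $(\mu+\lambda)$ selection with $\mu,\lambda\ge1$, where $\mu^*=\min(\mu,\lambda+d)$.*

**Proof:** Corollaries 2 and 4 give the lower bounds on $n(\epsilon)$. Lemmas 3 and 4 give the algorithm for (i).

*Step 1: ranking.* By (i), it suffices to reach rate $c\frac md\log m$. We may assume $m\ge k_0$, since $\Gamma(\mu,\lambda)\ge(\log2)/d$.

Cover the coordinates by $\lceil d/m\rceil$ coordinate subspaces of dimension $m$. One epoch provides an $m$-ranking. By Lemmas 3 and 5, each projection of $z$ is found within $\epsilon/d$ in $O(\log(1/\epsilon)/\log m)$ epochs, with probability tending to $1$. Treat the subspaces one after another. This proves (ii).

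*Step 2: simulating rounds under elitism.* Fix $m\le\mu$, $\ell\geq2m$ and a finite number of rounds of type $(m,\ell)$. In all our rounds the parameter $\sigma$ is free. The distance from any useful point to $z$ differs from $\sigma$ by at most $2\ell+1$.

Give the successive rounds decreasing values of $\sigma$, with gaps larger than $4\ell+2$ and final value larger than $2\ell+2$. Each round's useful points are then better than those of all earlier rounds, and worse than the origin.

Place $\mu-m$ initial individuals at the origin, where they survive for the whole run. Place the other $m$ very far away. Submit the points of a round in $\lceil\ell/\lambda\rceil$ epochs. The $m$ remaining places of the population then hold the $m$ best points of that round, as required.

If $m=k\lambda$, we can follow a round by $k$ epochs of better points, using one further value of $\sigma$. These epochs remove the $m$ survivors in groups of $\lambda$, from worst to best. So a $k$-ranking costs $3k$ epochs.

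*Step 3: choosing $m$.* If $\mu\le\lambda$, run the algorithm of (i) with rounds of type $(\mu,\mu+\lambda)$. Each costs two epochs, which proves (iii) in this case.

If $\mu>\lambda$, put $k=\lfloor\mu^*/\lambda\rfloor-1$. For $k<k_0$, use rounds of type $(\lambda,2\lambda)$. This suffices because $\mu^*+\lambda\le C\lambda$, and so $\Gamma(\mu^*,\mu^*+\lambda)\le C\,\Gamma(\lambda,2\lambda)$.

For $k\ge k_0$, take $m=k\lambda\le\min(\mu,d)$. Proceed as in Step 1, with $k$-rankings and line queries of type $(m,2m)$. Each costs at most $3k$ epochs, so the rate is at least
$$c\,\frac md\cdot\frac{\log k}k=c\,\frac\lambda d\log k .$$
This suffices, since
$$\Gamma(\mu^*,\mu^*+\lambda)\le\frac2d\log\binom{\mu^*+\lambda}\lambda\le\frac{2\lambda}d\log\big(e(k+3)\big).\qquad\square$$

**Remark: selection, ranks and elitism.** For $\mu=d$ and $\lambda=2d$, ranking is faster than selection by a factor $\Theta(\log d)$. The advantage of ranks, shown in [16] on a specially built fitness, is thus present on the sphere. Elitist selection obtains the same advantage without being given ranks. By (iii), $(\mu+1)$ selection has optimal rate $\Theta\big(\frac1d\log(1+\min(\mu,d))\big)$. By Corollary 4, no choice of $\mu$ and $\lambda$ exceeds $O((\log d)/d)$ per evaluation.

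**Beyond the sphere.** For $\kappa\ge1$, let $\mathcal F_\kappa$ be the family of $C^2$ functions $f$ on $\mathbb R^d$ whose minimizer lies in $D$ and whose Hessian is $\kappa$-Lipschitz, with $I\preceq\nabla^2f\preceq\kappa I$.

**Theorem 6: smooth strongly convex fitnesses.** *Parts (i) and (ii) of Theorem 5 hold on $\mathcal F_\kappa$. Only the threshold on $\epsilon$ depends on $\kappa$.*

**Proof:** The family contains the functions $\frac12|x-z|^2$, so the lower bounds hold. Let $\mathcal R$ be the claimed rate. Note that one epoch can compare two points, by submitting $\mu$ copies of one and $\lambda-\mu$ copies of the other.

*Step 1: a finite initialization.* For $f\in\mathcal F_\kappa$ with minimizer $z_f$, let $Q_f$ be $\nabla^2f(z_f)$ divided by its trace. We claim that, for each $\delta>0$, a fixed finite list of comparisons determines $(z_f,Q_f)$ within $\delta$.

Suppose not, and fix a dense sequence in $\mathbb R^d$. Then there are $f_n,g_n\in\mathcal F_\kappa$ that order its first $n$ points in the same way, but whose parameters differ by more than $\delta$. Normalize their minimum values to $0$. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^2$ to a pair $f,g\in\mathcal F_\kappa$.

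For this pair, $f(y)<f(y')$ implies $g(y)\le g(y')$. Hence $z_f=z_g$. Expanding at this point gives the same implication for the quadratic forms $Q_f$ and $Q_g$. They are therefore proportional, and so equal. This is a contradiction.

Let $(\hat z,\hat Q)$ be the parameters of any member of $\mathcal F_\kappa$ consistent with the comparisons.

*Step 2: stability of a finite run.* Fix $\epsilon_1\le1/(36d)$ so small that $\log(1/\epsilon_1)/\mathcal R\ge2d$ and that Theorem 5 applies. It gives a sphere algorithm $A$ with precision $\epsilon_1$ in $O(\log(1/\epsilon_1)/\mathcal R)$ epochs.

For each seed, $A$ can create only finitely many different points. So, for a uniform optimum in $D$, distinct points almost surely have distinct fitnesses. There are therefore $M\ge1$ and $\theta>0$ such that, except with probability $2^{-d-2}$, all points of the run have norm at most $M$ and distinct points differ in fitness by more than $\theta$.

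If the optimum is instead uniform on a ball of radius $1/2$ inside $D$, the exceptional probability is at most $1/4$.

*Step 3: repeating at smaller scales.* Maintain $x$ and $\rho\le2\delta$ such that $\tilde z=\hat Q^{1/2}(z_f-x)/\rho$ has norm at most $1/2$. Initially $x=\hat z$ and $\rho=2\delta$. Define
$$\tilde f(y)=\frac{2\big(f(x+\rho\hat Q^{-1/2}y)-f(z_f)\big)}{\rho^2\operatorname{tr}\nabla^2f(z_f)} .$$
By Taylor's formula, we can fix $\delta$, depending only on $d,\kappa,M,\theta,\epsilon_1$, such that
$$\big|\tilde f(y)-|y-\tilde z|^2\big|<\min(\theta/2,\epsilon_1^2)\qquad\text{for }|y|\le M+1 .$$

Run $A$ on $\tilde f$, with its origin shifted by a uniform vector in the ball of radius $1/2$. Outside the exceptional event of Step 2, the run is the same as on the sphere. So its output $y$ satisfies $|y-\tilde z|\le\epsilon_1$ with probability at least $1/4$.

Accept $y$ if $|y|\le1$ and $y$ beats each of the $2d$ points $y\pm4\epsilon_1e_i$, where the $e_i$ are the coordinate vectors. On the sphere, the corresponding differences of fitness are $16\epsilon_1^2\pm8\epsilon_1(y-\tilde z)_i$. Thus every $y$ within $\epsilon_1$ of $\tilde z$ is accepted, and every accepted $y$ satisfies
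$$|y-\tilde z|\le3\sqrt d\,\epsilon_1\le\sqrt{\epsilon_1}/2 .$$
On acceptance, replace $x$ by $x+\rho\hat Q^{-1/2}y$ and $\rho$ by $\sqrt{\epsilon_1}\,\rho$. Otherwise keep both.

Each attempt costs $O(\log(1/\epsilon_1)/\mathcal R)$ epochs. It decreases $\log\rho$ by $\frac12\log(1/\epsilon_1)$ with conditional probability at least $1/4$. The initialization cost does not depend on $\epsilon$. By the law of large numbers, $n(\epsilon)=O(\log(1/\epsilon)/\mathcal R)$ for small $\epsilon$. □

## 6 Conclusion

On the sphere, with $d\geq2$ and $\mu\le\lambda/2$, the bound $\frac1d\log K$ for $(\mu,\lambda)$ selection has the right order as long as $\log K=O(d)$. Beyond that point the optimal rate grows only logarithmically in this bound, apart from the term $\frac1d\log\lambda$ (sections 3 and 5). Averaging the selected mutations and searching along the result is optimal up to a constant factor.

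For elitist selection, finite selection dimension bounds the rate independently of $\mu$ (section 4). On the sphere, a large population improves the rate per evaluation from order $1/d$ to order $(\log d)/d$, and no further.

We have not determined the leading constants, and the matching algorithms are analyzed only as $\epsilon\to0$. The elitist algorithm is specific to the sphere and evaluates points far from the optimum. Whether its rate can be reached on all of $\mathcal F_\kappa$ is not settled here.
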